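# On the Worst-Case Variance of the Nearest Neighbor Estimator of the Density Function for Moving-Window Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much accuracy the nearest neighbor density estimator can lose on samples $X_i=g(Y_i,\dots,Y_{i+m-1})$ built from independent, identically distributed $Y_i$. Such samples are $m$-AANA. For a Lipschitz density, a suitable range of $k_n$ and almost every point, we find the limiting variance and the critical constant for complete convergence. Both are governed by ties. For symmetric $g$, the mean variance inflation is at most $K_m=\sum_{|j|<m}(m-|j|)/(m+|j|)\sim(4\ln2-2)m$, with equality only for moving maxima, up to reordering and relabeling. The same sharp bound holds for arbitrary $g$ if $m\le4$ or if repeated values are always consecutive. In general, the worst case lies between $0.772m$ and $0.814(m+1)$.

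**Keywords:** nearest neighbor estimator; $m$-AANA samples; moving maximum; complete convergence; ties

**MSC:** 62G07; 60E15; 60G10

## 1. Introduction

Let $X_1,\dots,X_n$ have a common unknown density $f$. The nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{2na_n(x)},$$

where $a_n(x)$ is the smallest $a$ such that $[x-a,x+a]$ contains at least $k_n$ observations.

For independent samples, Moore and Yackel [2] gave conditions under which $\sqrt{k_n}(f_n(x)/f(x)-1)$ is asymptotically standard normal. Yang [3] studied negatively associated samples, and Wu and Wang [4] studied asymptotically almost negatively associated (AANA, in short) samples. Gao et al. [5] bounded nearest neighbor radii under mixing. Liu et al. [6] considered the following class, introduced by Nam et al. [7].

**Definition 1.** *A sequence $\{X_n\}$ is $m$-AANA if there are nonnegative $q(n)\to0$ such that*

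$$\operatorname{Cov}(U,V)\le q(n)\sqrt{\operatorname{Var}(U)\operatorname{Var}(V)}$$

*whenever $U$ and $V$ are square-integrable, coordinatewise nondecreasing functions of $X_n$ and of $(X_{n+m},\dots,X_{n+l})$, $l\ge m$, respectively.*

The argument in [6] splits the sample into $m$ subsamples. This multiplies the variance term of the Bernstein inequality by $m^2$, and the constants in the resulting rates are left unspecified. Two test models in [6] suggest that the true cost of $m$ varies widely. One repeats every observation $m$ times, which for independent observations multiplies the limiting variance by $m$. The other is a stationary moving sum, which turns out to cost nothing. We ask what the cost can be when the sum is replaced by another function of the window.

**Definition 2.** *Let $Y_i$, $i\in\mathbb Z$, be independent and uniform on $[0,1]$, and let $g:[0,1]^m\to\mathbb R$ be a Borel function. We call*

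$$X_i=g(Y_i,\dots,Y_{i+m-1})$$

*a moving-window sample if $X_0$ has no atoms. It is symmetric if $g$ is invariant under permutations of its arguments.*

A quantile transformation reduces any other distribution of the $Y_i$ to the uniform one. Moving-window samples are $m$-AANA with $q\equiv0$. Running means, medians, ranges and trimmed means are symmetric examples. Put

$$\rho_j=P(X_j=X_0),\qquad \kappa(x)=\sum_{|j|<m}P(X_j=X_0\mid X_0=x),\qquad K(g)=E\kappa(X_0)=\sum_{|j|<m}\rho_j .$$

We shall see that $\kappa(x)$ is the factor by which dependence multiplies the limiting variance of $f_n(x)$.

**Example 1.** *Given a continuous distribution function $F$, let $X_i=F^{-1}\big(\max(Y_i,\dots,Y_{i+m-1})^m\big)$. Then $X_i$ has distribution function $F$. For $0\le j\le m$, we have $X_0=X_j$ exactly when the largest of the $m+j$ variables involved is among the $m-j$ shared ones. Hence $\rho_j=\rho_j^*$ and $K(g)=K_m$, where*

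$$\rho_j^*=\frac{m-j}{m+j},\qquad K_m=1+2\sum_{j=1}^{m-1}\frac{m-j}{m+j}.$$

*Conditioning on the maximum gives $\kappa(x)=\sum_{|j|<m}(1-|j|/m)F(x)^{|j|/m}$, which tends to $m$ in the upper tail.*

Thus the factor $m$, familiar from inequalities for dependency graphs (Janson [8]), cannot be lowered pointwise. In this paper, we show that it can be lowered on average. Example 1 is the exact worst case among symmetric windows of every length, and among all windows of length at most four. For arbitrary longer windows, we determine the worst case to within about five percent when $m$ is large, but not exactly.

Sköld and Roberts [9] showed that repeated values inflate the variance of kernel density estimators for Metropolis–Hastings output. Gandolfi et al. [10] solved a related extremal problem for two-valued one-dependent sequences. The rule in Example 1 is Broder's min-wise sampling [11]. Bavarian et al. [12] proved that this rule maximizes the agreement between selections from two independent random subsets of a common set. Our Lemma 3 is in substance their argument, and it rests on a constraint known in auction theory from Border [13].

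Closing a word into a circle is also an established device. Kille et al. [14] used it for consecutive windows in sampling schemes, and Majer and Novaga [15] for independent sets in de Bruijn graphs. The bound $\rho_1\le(m-1)/(m+1)$, which settles $m=2$, belongs to that line of work. To our knowledge, the bounds below for the sum over all lags and the description of equality are new.

Section 2 contains the lemmas, Section 3 the main results, and Section 4 some numerical values. The main results are proved in Section 5, and Section 6 concludes. No result of [4,6] is used in the proofs. For a tuple $I=(i_1,\dots,i_m)$ of distinct integers, $Y_I$ stands for $(Y_{i_1},\dots,Y_{i_m})$. Note that $\rho_{-j}=\rho_j$, and that $\rho_j=0$ for $j\ge m$.

## 2. Preliminary Lemmas

Throughout this section, $\{X_i\}$ is a moving-window sample. The first lemma assigns to each window one of its indices, called its *anchor*, so that tied windows have the same anchor.

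**Lemma 1.** *There is a Borel map $\alpha:[0,1]^m\to\{1,\dots,m\}$ such that, with $A(I)=i_{\alpha(Y_I)}$, for any two $m$-tuples $I,J$ of distinct integers,*

$$g(Y_I)=g(Y_J)\ \Longrightarrow\ A(I)=A(J)\qquad a.s.$$

**Proof.** Let $V$ be finite and let $h:[0,1]^V\to\mathbb R$ be Borel. Call $S\subset V$ *sufficient* for $(h,y)$ if

$$\{z\in[0,1]^{V\setminus S}:h(y_S,z)=h(y)\}$$

has positive measure. The set $V$ itself is always sufficient. By Fubini's theorem, sufficiency is a Borel condition on $y$.

We claim that, for almost every $y$ with $h(y)=h'(y)$, the pairs $(h,y)$ and $(h',y)$ have the same sufficient sets. Fix $S$ and $y_S$. Only countably many values $c$ are taken by $h(y_S,\cdot)$ with positive probability. Suppose that $h(y)=h'(y)$ and that $S$ is sufficient for $(h,y)$ but not for $(h',y)$. Then $y_{V\setminus S}$ lies in a null level set $\{h'(y_S,\cdot)=c\}$ for one of these values $c$. A countable union of null sets is null, so the claim follows from Fubini's theorem and the symmetry between $h$ and $h'$.

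Since $X_0$ has no atoms, the empty set is never sufficient for $(g,y)$. Among the indices $r$ in the union of the inclusion-minimal sufficient sets, let $\alpha(y)$ be the one with the largest $y_r$. Ties are broken by the smallest index.

Now take $V=I\cup J$, $h(y)=g(y_I)$ and $h'(y)=g(y_J)$. A set $S$ is sufficient for $(h,y)$ if and only if $S\cap I$ is. Hence the minimal sufficient sets of $(h,y)$ are the images of those of $(g,y_I)$ under $r\mapsto i_r$, and likewise for $h'$. The $Y_i$ are a.s. distinct, so the claim proves the lemma. □

Let $\pi_i\in\{i,\dots,i+m-1\}$ be the anchor of $(i,\dots,i+m-1)$. An index belongs to only $m$ windows, so $1\le\kappa(X_0)\le m$ a.s.

For $L\ge m$, define $X_i^\circ$ and $\pi_i^\circ\in\{i,\dots,i+m-1\}$ in the same way as $X_i$ and $\pi_i$, but from the periodic sequence $Y_i^\circ=Y_{i\bmod L}$. We call this the *circle of length $L$*. On it, $X^\circ_{i+L}=X_i^\circ$ and $\pi^\circ_{i+L}=\pi_i^\circ+L$.

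**Lemma 2.** *On the circle of length $L$, the following statements hold.*

*(i) For $0\le j\le L-m$ and every $i$, the vector $(X^\circ_{i+r},\pi^\circ_{i+r}-i)_{r=0}^j$ has the law of $(X_r,\pi_r)_{r=0}^j$.*

*(ii) Almost surely, every set of residues on which $X^\circ$ is constant lies within $m$ cyclically consecutive residues.*

**Proof.** The $m+j$ indices involved in (i) are distinct modulo $L$. For (ii), Lemma 1 shows that tied windows have the same anchor modulo $L$, and a residue belongs to $m$ consecutive windows. □

For symmetric $g$, we may instead choose windows at random from a pool of $N\ge m$ variables. If $I,J$ are independent uniform $m$-subsets of $\{1,\dots,N\}$, then $|I\setminus J|=j$ has probability

$$H_N(j)=\binom mj\binom{N-m}{j}\Big/\binom Nm .$$

**Lemma 3** (cf. [12])**.** *If $g$ is symmetric, then for every $N\ge m$,*

$$\sum_{j=0}^mH_N(j)\rho_j\le\sum_{j=0}^mH_N(j)\rho_j^* .\tag{1}$$

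**Proof.** By symmetry, the left side equals $P(g(Y_I)=g(Y_J))$. By Lemma 1, this is at most $P(A(I)=A(J))$, where each set is listed in increasing order.

Condition on $Y_1,\dots,Y_N$, and let $p_1\ge\dots\ge p_N$ be the probabilities of the possible values of $A(I)$. The anchor can lie in a given set of $s$ indices only if $I$ meets that set. Therefore

$$\sum_{r\le s}p_r\le1-\binom{N-s}{m}\Big/\binom Nm=\sum_{r\le s}b_r,\qquad b_r=\binom{N-r}{m-1}\Big/\binom Nm .$$

Both sequences are nonnegative and nonincreasing. Two summations by parts give

$$\sum_rp_r^2\le\sum_rp_rb_r\le\sum_rb_r^2 .$$

The $r$th largest variable in the pool is the maximum over $I$ with probability $b_r$. Hence $\sum_r b_r^2$ is the tie probability for $g=\max$, which is the right side of (1). □

A suitable random pool size makes all overlaps equally likely.

**Lemma 4.** *For $0\le j\le m$,*

$$\sum_{N\ge m}\frac{H_N(j)}{(N+1)(N+2)}=\frac1{(m+1)^2}.$$

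**Proof.** We use the identities

$$\frac{1}{(N+1)(N+2)\binom Nm}=\frac1{m+1}\int_0^1t^{m+1}(1-t)^{N-m}\,dt,\qquad \sum_{l\ge0}\binom lj(1-t)^l=\frac{(1-t)^j}{t^{j+1}}.$$

They show that the sum equals

$$\frac1{m+1}\binom mj\int_0^1t^{m-j}(1-t)^j\,dt=\frac1{(m+1)^2}.\qquad\square$$

The next lemma is a Bernstein-type estimate that keeps the true variance. Its proof follows the factorization method of Heinrich [16].

**Lemma 5.** *Let $p=P(X_0\in B)\le1/2$, and let $S$ be the number of $i\in\{1,\dots,n\}$ with $X_i\in B$. For real $|\theta|\le1/(10m)$,*

$$\Big|\ln Ee^{\theta(S-np)}-\tfrac12\theta^2\operatorname{Var}(S)\Big|\le250m^3np|\theta|^3 .$$

**Proof.** Divide $1,\dots,n$ into consecutive blocks of length $m$, the last possibly shorter. The block counts $T_1,\dots,T_d$ are one-dependent. For complex $|z|\le1/(5m)$, put $W_l=e^{zT_l}-1$. Then

$$|W_l|\le(e^{1/5}-1)T_l/m\le T_l/(4m),$$

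so $|W_l|\le1/4$ and $E|W_l|\le p/4$.

Let $Z_l=E\prod_{r\le l}(1+W_r)$ and $Z_0=Z_{-1}=1$. Expand the product, and group the terms containing $W_l$ by their final run $W_r\cdots W_l$. This gives

$$Z_l=Z_{l-1}+\sum_{r=1}^lE(W_r\cdots W_l)\,Z_{r-2}.$$

If $|Z_s/Z_{s-1}-1|\le p/2\le1/4$ for $0\le s<l$, then

$$|Z_l/Z_{l-1}-1|\le\sum_{r=1}^lp\,4^{-(l-r+1)}(4/3)^{l-r+1}\le p/2 .$$

By induction, this bound holds for all $l$.

Consequently, $\Lambda(z)=\sum_{l=1}^d\operatorname{Log}(Z_l/Z_{l-1})$ is analytic in the disc and satisfies $|\Lambda|\le np$. For real $z$, it equals $\ln Ee^{zS}$. By Cauchy's estimate, its $r$th Taylor coefficient has modulus at most $np(5m)^r$. Summing over $r\ge3$ finishes the proof. □

## 3. Main Results

We first identify the role of $\kappa$.

**Theorem 1.** *Let $\{X_i\}$ be a moving-window sample with a Lipschitz density $f$. Let $k_n\to\infty$ and $k_n=o(n^{2/3})$. For almost every $x$ with $f(x)>0$,*

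$$\sqrt{k_n}\left(\frac{f_n(x)}{f(x)}-1\right)\xrightarrow{d}N(0,\kappa(x)).\tag{2}$$

*If also $k_n/\ln n\to\infty$, then for every $D>0$,*

$$P\left(|f_n(x)-f(x)|>Df(x)\sqrt{\frac{\ln n}{k_n}}\right)=n^{-D^2/(2\kappa(x))+o(1)}.\tag{3}$$

*These probabilities are therefore summable if $D^2>2\kappa(x)$, and not summable if $D^2<2\kappa(x)$.*

**Remark 1.** *Theorem 3 of [6] is stated for $m$-AANA samples, with the threshold $D\sqrt{n\ln n}/k_n$ and an unspecified large $D$. Under the assumptions of Theorem 1, that threshold can be divided by $\sqrt{n/k_n}$, as for independent data. Formula (3) then gives the constant below which complete convergence fails. The number $K(g)=\int\kappa f$ is the mean limiting variance of the normalized relative error, and also half the mean square of the critical constant.*

Our principal result determines the largest value of this number for symmetric windows.

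**Theorem 2.** *Every symmetric moving-window sample satisfies*

$$K(g)\le K_m .$$

*For $m\ge2$, equality holds if and only if there are Borel functions $u,\psi$, with $u(Y_1)$ atomless, such that*

$$g(Y_1,\dots,Y_m)=\psi(Y_R)\quad a.s.,\qquad R=\arg\max_{1\le r\le m}u(Y_r).\tag{4}$$

*In particular, the bound is attained for every continuous marginal distribution.*

Without symmetry, the moving maximum still maximizes the probability of a run of equal values of every length.

**Theorem 3.** *Every moving-window sample satisfies*

$$P(X_0=X_1=\dots=X_j)\le\frac{m-j}{m+j},\qquad1\le j<m .$$

*Hence $K(g)\le K_m$ if repeated values are a.s. consecutive, that is, if $X_i=X_l$ with $i<l$ implies $X_i=X_{i+1}=\dots=X_l$.*

The last theorem restricts neither the form of $g$ nor the pattern of ties.

**Theorem 4.** *Let $\overline K_m$ be the supremum of $K(g)$ over all moving-window samples of length $m$. Then $\overline K_m=K_m$ for $m\le4$, and for every $m$,*

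$$(4\ln2-2)m\le K_m\le\overline K_m\le0.814(m+1).$$

**Remark 2.** *It follows that $\overline K_m<m$ for every $m\ge2$. Thus no moving window is as costly, on average, as repeating each independent observation $m$ times. For $m=3$, the value used in the simulations of [6], the exact worst case is $12/5$.*

## 4. Numerical Illustration

The values in this section are calculated, not simulated. Table 1 lists four running statistics with $m=3$. For example, two adjacent moving medians coincide when the two unshared variables are both above, or both below, the two shared ones. This has probability $1/3$. At lag two, the shared variable must be the median of both windows, which has probability $\int_0^1(2t(1-t))^2dt=2/15$.

**Table 1.** Tie probabilities and mean variance inflation for $m=3$.

| Running statistic | $\rho_1$ | $\rho_2$ | $K(g)$ |
|---|---|---|---|
| sum | 0 | 0 | 1 |
| range | 1/6 | 0 | 4/3 |
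| median | 1/3 | 2/15 | 29/15 |
| maximum | 1/2 | 1/5 | 12/5 |

Table 2 compares the moving maximum with the upper bound of Theorem 4.

**Table 2.** Bounds for the worst case over all windows.

| $m$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $K_m$ | 1.667 | 2.400 | 3.152 | 3.913 | 7.751 | 77.261 |
| upper bound for $\overline K_m$ | 1.667 | 2.400 | 3.152 | 4.884 | 8.954 | 82.214 |

## 5. Proof of the Main Results

**Proof of Theorem 1.** For $|j|<m$ and integers $r\ge1$, put

$$\kappa_j(x)=P(X_j=X_0\mid X_0=x),\qquad\kappa_{j,r}(x)=P(|X_j-X_0|\le1/r\mid X_0=x).$$

Almost every $x$ with $f(x)>0$ is a Lebesgue point of all the functions $f\kappa_j$ and $f\kappa_{j,r}$, and satisfies $\kappa_{j,r}(x)\downarrow\kappa_j(x)$. Fix such an $x$, and let $B_h=[x-h,x+h]$. If $2h\le1/r$, then

$$\int_{B_h}f\kappa_j\le P(X_0\in B_h,\ X_j\in B_h)\le\int_{B_h}f\kappa_{j,r}.$$

Letting $h\to0$ and then $r\to\infty$, we obtain

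$$\frac{P(X_0\in B_h,\ X_j\in B_h)}{P(X_0\in B_h)}\to\kappa_j(x).\tag{5}$$

Take $b_n=1$ for (2) and $b_n=\sqrt{\ln n}$ for (3). In both cases, $b_n/\sqrt{k_n}\to0$. For fixed $z\in\mathbb R$ and large $n$, let $S_n$ count the observations in $B_{h_n}$, where

$$h_n=\frac{k_n}{2nf(x)(1+zb_n/\sqrt{k_n})}.$$

By the definition of the estimator,

$$\{f_n(x)\ge f(x)(1+zb_n/\sqrt{k_n})\}=\{S_n\ge k_n\}.\tag{6}$$

The Lipschitz condition and $k_n=o(n^{2/3})$ give

$$ES_n=2nh_nf(x)+O(k_n^2/n)=k_n-(z+o(1))b_n\sqrt{k_n}.$$

By (5), $\operatorname{Var}(S_n)=(\kappa(x)+o(1))k_n$.

Put $V_n=(S_n-ES_n)/(b_n\sqrt{k_n})$. The event in (6) is then $\{V_n\ge z+o(1)\}$. Lemma 5 with $\theta=sb_n/\sqrt{k_n}$ yields

$$b_n^{-2}\ln Ee^{b_n^2sV_n}\to\kappa(x)s^2/2\qquad\text{for every }s\in\mathbb R.$$

For $b_n=1$, this is convergence of moment generating functions, and (2) follows.

For $b_n^2=\ln n$, the limit is finite and differentiable everywhere. The Gärtner–Ellis theorem ([17], Theorem 2.3.6) therefore gives a large deviation principle for $V_n$, with speed $\ln n$ and rate function $v^2/(2\kappa(x))$. Apply it to (6) for $z>0$ and to the complement of (6) for $z<0$. Since the rate function is continuous, taking $z$ near $\pm D$ proves (3). □

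**Proof of Theorem 2.** Divide (1) by $(N+1)(N+2)$ and sum over $N\ge m$. Lemma 4 gives

$$\sum_{j=0}^m\rho_j\le\sum_{j=0}^m\rho_j^*.$$

Since $K(g)=2\sum_{j=0}^m\rho_j-1$, the inequality is proved.

Suppose that equality holds and $m\ge2$. Then (1) is an equality for every $N$. For $N=m+j$, it involves only $\rho_0,\dots,\rho_j$, and the coefficient of $\rho_j$ is positive. By induction, $\rho_j=\rho_j^*$ for all $j\le m$. In particular, $\rho_{m-1}=1/(2m-1)$.

Let $A=A(1,\dots,m)$. By Lemma 1 and symmetry, reordering a tuple a.s. leaves its anchor unchanged. Hence

$$u(y)=P(A=r\mid Y_r=y)$$

does not depend on $r$. Where $u(y)>0$, let $\mu_y$ be the law of $g(Y_1,\dots,Y_m)$ given $Y_1=y$ and $A=1$.

Two windows that share exactly one variable are conditionally independent given that variable. They can be tied only if it is the anchor of both. Therefore

$$\rho_{m-1}=\int_0^1u(y)^2\sum_c\mu_y(\{c\})^2\,dy\le\|u\|_2^2 .\tag{7}$$

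Let $Q$ be the quantile function of $u(Y_1)$. Using the Cauchy–Schwarz inequality as in Hartley and David [18], we have

$$m\|u\|_2^2=Eu(Y_A)\le E\max_{r\le m}u(Y_r)=m\int_0^1Q(s)s^{m-1}ds\le\frac{m\|u\|_2}{\sqrt{2m-1}}.\tag{8}$$

Thus $\|u\|_2^2\le1/(2m-1)$, and equality must hold throughout (7) and (8).

Equality in (8) forces $Q(s)=s^{m-1}$, so $u(Y_1)$ is atomless. It also forces $A=\arg\max_ru(Y_r)$ a.s. Equality in (7) forces $\mu_y$ to be a point mass, say at $\psi(y)$, for almost every $y$. By symmetry, this proves (4).

Conversely, under (4), the argument of Example 1 gives $\rho_j\ge\rho_j^*$ for $0\le j\le m$, so equality holds. The last assertion follows from Example 1. □

**Proof of Theorem 3.** Work on the circle of length $L=m+j$. By Lemma 2(ii), it a.s. splits into maximal runs of equal values, whose lengths satisfy $\ell_r\le m$ and $\sum_r\ell_r=L$. The number of residues $i$ with $X_i^\circ=\dots=X^\circ_{i+j}$ is

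$$\sum_r(\ell_r-j)^+ .$$

If at most one term is positive, this sum is at most $m-j$. If two or more are positive, it is at most $L-2j=m-j$. By Lemma 2(i), its expectation is $(m+j)P(X_0=\dots=X_j)$, which proves the first assertion. When repeated values are consecutive, this probability equals $\rho_j$, and the second assertion follows. □

**Proof of Theorem 4.** The number $K_m/(2m)$ is the trapezoidal approximation, with step $1/m$, to

$$\int_0^1\frac{1-t}{1+t}\,dt=2\ln2-1 .$$

The integrand is convex, so $K_m\ge(4\ln2-2)m$. Also, $K_m/m\to4\ln2-2$. Example 1 gives $\overline K_m\ge K_m$. We prove the upper bounds in three steps.

*Step 1. Windows of length at most four.* The case $m=1$ is trivial, so let $m\ge2$. Put

$$\bar\rho_j=P(\pi_j=\pi_0)\ge\rho_j,\qquad\iota_j=P(\pi_j<\pi_0).$$

Suppose that $j$ divides $m$. On the circle of length $L=m+j$, consider $\pi_0^\circ,\pi_j^\circ,\pi^\circ_{2j},\dots,\pi_L^\circ$. The $L/j$ increments have sum $L$, and each is at most $L-1$. At least two of them are therefore positive. Taking expectations and using Lemma 2(i), we obtain

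$$\bar\rho_j+\iota_j\le1-\frac{2j}{m+j}=\rho_j^*.\tag{9}$$

Next take $L=2m-1$. Let $T$ be the set of residues $s$ with $\pi_s^\circ=\pi^\circ_{s+m-1}$. For such an $s$, the common anchor is necessarily $s+m-1$.

Two distinct elements of $T$ have representatives $s,s'$ with $1\le s'-s\le m-1$. The difference cannot be $m-1$, for then $\pi_{s'}^\circ$ would equal both $s'$ and $s'+m-1$. Hence $s'<s+m-1$, while

$$\pi^\circ_{s'}=s'+m-1>s+m-1=\pi^\circ_{s+m-1}.$$

This is an inversion of the anchors at a lag between $1$ and $m-2$. Different pairs in $T$ give different inversions modulo $L$. Since $|T|\le1+\binom{|T|}2$, taking expectations and dividing by $L$ yields

$$\bar\rho_{m-1}\le\frac1{2m-1}+\sum_{j=1}^{m-2}\iota_j .\tag{10}$$

If $m\le4$, every $j$ with $1\le j\le m-2$ divides $m$. Adding (9) for these $j$ to (10) cancels the $\iota_j$ and gives $K(g)\le K_m$.

*Step 2. An inequality for several lags.* Let $m$ be arbitrary. Define $\nu(j)=1-\rho_j$ for integers $j\ge0$, and extend $\nu$ to $[0,\infty)$ by linear interpolation.

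Suppose that nonnegative integers $j_1,\dots,j_d$ satisfy $L:=\sum_ij_i\ge m+\max_ij_i$. Walk once around the circle of length $L$ with these steps. The walk meets every set of $L-m$ cyclically consecutive residues. By Lemma 2(ii), $X^\circ$ is a.s. not constant along the walk. As the walk is closed, the value changes at least twice. Lemma 2(i) now gives

$$\sum_i\nu(j_i)\ge2 .\tag{11}$$

Next suppose that nonnegative reals $s_i$ satisfy $\sum_is_i\ge m+1+\max_is_i$. With $U$ uniform on $[0,1)$, put

$$j_i=\lfloor U+s_1+\dots+s_i\rfloor-\lfloor U+s_1+\dots+s_{i-1}\rfloor .$$

Then $j_i\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$ and $Ej_i=s_i$, so $E\nu(j_i)=\nu(s_i)$. For every $i$, the integer $\sum_lj_l-j_i$ exceeds $\sum_ls_l-s_i-2\ge m-1$. Hence (11) applies, and averaging over $U$ gives $\sum_i\nu(s_i)\ge2$.

*Step 3. Integration.* Put $\phi(t)=\nu((m+1)t)$. Let $r\ge1$ be an integer and let $1/(r+1)\le t\le1/r$. Apply Step 2 to $r+1$ copies of $(m+1)t$ and one copy of $(m+1)(1-rt)$. This gives

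$$(r+1)\phi(t)+\phi(1-rt)\ge2 .$$

Let $J_r=\int_0^{1/r}\phi$. Integrating over $t\in[1/(r+1),1/r]$, we obtain

$$(r+1)(J_r-J_{r+1})+\frac{J_{r+1}}r\ge\frac2{r(r+1)}.$$

In terms of $\Delta_r=J_r-1/(r(r+1))$, this reads

$$\Delta_r\ge\frac1{r(r+1)^2(r+2)}+\Big(1-\frac1{r(r+1)}\Big)\Delta_{r+1}.$$

Since $0\le J_r\le1/r$, we have $\Delta_r\to0$. Iterating and keeping the first six positive terms gives

$$\Delta_1\ge\frac1{12}+\frac12\cdot\frac1{72}+\frac5{12}\cdot\frac1{240}+\frac{55}{144}\cdot\frac1{600}+\frac{209}{576}\cdot\frac1{1260}+\frac{6061}{17280}\cdot\frac1{2352}>0.093 .$$

Finally, $\nu$ is linear between integers and equals $1$ on $[m,\infty)$. Hence

$$K(g)=2\int_0^{m+1}(1-\nu(s))\,ds=(m+1)(1-2\Delta_1)<0.814(m+1).$$

The proof is complete. □

## 6. Conclusions

For moving-window samples with a Lipschitz density, and for $k_n$ in the range of Theorem 1, ties determine both the limiting variance of the nearest neighbor estimator and its critical constant for complete convergence at almost every point. At individual points, the variance factor can approach $m$. On average, the largest factor for symmetric windows is exactly $K_m$, and only moving maxima attain it, up to reordering and relabeling. The same value is the exact worst case when $m\le4$ or when repeated values are consecutive.

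For arbitrary windows of length $m\ge5$, we have proved only the two-sided bound of Theorem 4. We conjecture that $\overline K_m=K_m$ for every $m$.
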